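# Learning Products of Householder Reflections with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal dictionary built from a few Householder reflections is cheap to store and apply, but existing recovery guarantees cover only one reflection. For data $Y=VX$ in dimension $n$, with random sparse $X$, we study two problems: 1) Can a product of $m$ reflections be learned efficiently from far fewer than $n$ samples? 2) How many samples does any method need? For 1), we recover every such product to exponentially small error from $O((m+\log n)\log n)$ samples, with no incoherence assumption and no initial guess. The time is polynomial when $m=O(\log n)$. For Bernoulli–Gaussian coefficients it is polynomial for all $m$, given $\tilde O(m^2)$ more samples. The method tolerates noise, and for an arbitrary orthogonal $V$ it competes with the best approximation by $m$ reflections. For 2), exact recovery in the Bernoulli–Gaussian model of density $\theta$ takes $\Theta(m+\log n)$ samples, with a sharp threshold at $m/(1-\theta)$ when $\log n\ll m\ll n$.

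## 1 Introduction and Related work

In orthogonal dictionary learning we observe $Y=VX\in\mathbb R^{n\times p}$, where $V$ is orthogonal and $X$ is sparse, and we seek $V$. Provable methods exist for unstructured dictionaries [5, 6, 7], and they necessarily use $\Omega(n)$ samples. Rusu, González-Prelcic and Heath [4] proposed taking $V$ to be a product of $m=O(\log n)$ Householder matrices $I-2uu^T$, so that it can be applied in $O(n\log n)$ operations. Their algorithms seek a local optimum and have no recovery guarantee.

Dash and Siripuram asked whether this structure also saves samples. For $m=1$ they estimate $u$ entrywise from $O(\log n)$ columns, provided the coefficients have nonzero mean and $|\sum_i u_i|$ is large [2, 3]. For $m>1$ they give a heuristic [2]. In [1] they approximate a *known* orthogonal matrix by a few reflections, and they treat one reflection with binary $X$ by an exponential search on two columns. This leaves two questions.

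1. *Efficient learning:* Can every product of $m$ reflections be learned in polynomial time from a number of samples governed by $m$? If $V$ is not such a product, can a nearly best approximation be learned?
2. *Sample complexity:* How many columns are needed when computation is unrestricted?

We answer both for i.i.d. coefficients of fixed density. To our knowledge these are the first recovery guarantees for all products of $m>1$ reflections with $p\ll n$.

Since $Y=X+(V-I)X$, the problem resembles robust PCA [9]. That theory does not apply, because the low-rank term depends on $X$ and may be maximally coherent. Our substitute for incoherence is that $I-V$ is a normal matrix, so any subspace that nearly contains its columns also nearly contains its rows.

Several ingredients are borrowed. Correlating a thresholded residual with the data is standard in sparse coding [10]. We use a randomized range finder [11] inside an enlarge-and-prune iteration like that of [12]. Random rounding as a means of reusing randomness is due to Saks and Zhou [13], and related uses in learning appear in [14, 15]. The generic-rank argument of Section 3 is in the spirit of [17].

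## 2 Learning with a few Householders

### 2.1 Problem statement and discussion

As in [1], $\mathcal H_m$ denotes the set of products of at most $m$ Householder matrices. It equals the set of orthogonal $V$ with $\operatorname{rank}(V-I)\le m$ [18]. Throughout, $n\ge2$ and $1\le m\le n$. The columns $v_i$ of $V$ are its *atoms*, and $e_i$ is the standard basis.

We observe $p$ independent copies of
$$y=Vx+z .$$
The entries of $x$ are i.i.d. from a known law $\mu$. We assume that **$\mu$ is nonconstant, has a finite fourth moment, and has a point mass**. This covers Bernoulli coefficients, the model of [2], and Bernoulli–Gaussian coefficients of any density $\theta\in(0,1)$. The noise $z$ may depend on $x$. It satisfies $\mathbb E\langle w,z\rangle^4\le\sigma^4$ for all unit $w$, with $\sigma$ known.

The data do not determine the order of the atoms, nor their signs when $\mu$ is symmetric. With $\Pi$ ranging over signed permutation matrices, we therefore put
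$$d(\hat V,V)=\min_\Pi\|\hat V-V\Pi\|_F,\qquad \mathrm{opt}_m(V)=\min_{U\in\mathcal H_m}\|V-U\|_F .$$
Constants $c,C$ and those in $O(\cdot)$ depend only on $\mu$. We count real arithmetic operations, and charge a singular value decomposition its usual cubic cost.

### 2.2 Main Results

**Theorem 1** (Learning a nearly best approximation). *Let $V$ be any orthogonal matrix and let $2^{-n}\le\varepsilon\le1/2$. From $p=O((m+\log n)\log(1/\varepsilon))$ columns, Algorithm 2 finds $\hat V\in\mathcal H_{Cm}$ and its Householder factors such that, with probability at least $0.9$,*
$$d(\hat V,V)\le C\,\mathrm{opt}_m(V)+C\sigma\sqrt n+\varepsilon\sqrt m .$$
*It uses $O(nmp)+2^{O(m)}\log n$ operations. If $\min_iV_{ii}\ge1-c$, the second term is absent on the same event.*

In the noiseless case, higher precision needs no further samples.

**Theorem 2** (Recovery in polynomial time). *Let $V\in\mathcal H_m$ and $\sigma=0$, and fix an integer $b\ge1$. From $O_b((m+\log n)\log n)$ columns one can compute $\hat V\in\mathcal H_{Cm}$ with $d(\hat V,V)\le2^{-n^b}$, with probability at least $0.9$. This takes $\mathrm{poly}(n)+2^{O(m)}\log n$ operations, and the second term is absent if $\min_iV_{ii}\ge1-c$.*

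*If $\mu$ is subgaussian with nonzero fourth cumulant, the second term can be removed for every $V\in\mathcal H_m$ by using $O(m^2\log^7n)$ more columns.*

Thus every dictionary of the kind proposed in [4] can be learned in polynomial time from $O(\log^2n)$ samples. Bernoulli–Gaussian laws satisfy the last hypothesis.

The diagonal condition holds with high probability for independent uniformly random reflections when $m+\log n\le c'n$. Indeed $V_{ii}\ge1-2\|P_Ue_i\|^2$, where $P_U$ projects onto the span of the Householder vectors.

### 2.3 Algorithm

We first replace disjoint pairs of samples by $(y-y')/\sqrt{2\operatorname{Var}\mu}$. This changes $p$ and $\sigma$ by constant factors. For the rest of Section 2, the coefficients are therefore symmetric with variance one. In particular, we may permute the atoms and change their signs in the analysis. Put
$$q=\mathbb P(x_1=0),\qquad q'=\sup_{a\ne0}\mathbb P(x_1=a),\qquad \kappa=\max(3,\mathbb Ex_1^4).$$
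Then $\mathbb E\langle f,x\rangle^4\le\kappa\|f\|^4$ for every vector $f$.

We also have $q'<q$. Indeed $q=\sum_a\mu\{a\}^2>0$, and every other point mass has the form $\sum_a\mu\{a\}\mu\{a+h\}$ with $h\ne0$. This is strictly smaller by Cauchy–Schwarz, and only finitely many point masses exceed $q/2$.

For a unit vector $w$, let $\rho(w)=\min_{i,\pm}\|w\pm v_i\|$. Given $N_0$ samples, let $\lambda(w)$ be the $\lceil\beta N_0\rceil$-th smallest of the numbers $|\langle w,y_j\rangle|$. We estimate $\rho(w)$ by
$$\hat\rho(w)=C_0(\lambda(w)+\sigma).$$
The constants $\beta,C_0,C_1$ come from Lemma 1, and $K,\eta,C_2$ from Lemma 2. We then set
$$\eta_1=\frac{\eta}{4C_1},\quad r=\lceil(10+\eta_1^{-2})m\rceil,\quad N_1=3C_2r,\quad N_2=C_2(N_1+5r),$$
and $N_0=C(m+\log n)$ with $C$ large.

The inner routine estimates rows of $A=I-V^T$. It receives a set $S$ with $|S|\le r$, a set $T\supseteq[n]\setminus S$, and unit *anchors* $a_i$ for $i\in T$, where $a_i=e_i$ for $i\notin S$. Let $A_T$ be $A$ with the rows outside $T$ set to zero.

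Call $B$ *admissible* if $\operatorname{rank}B\le2r$, its rows outside $T$ vanish, and the rows $w_i$ of $I-B$ satisfy $\|w_i-a_i\|\le\eta$ for $i\in T$.

For $B'$ with zero rows outside $T$, define $\mathrm{Prune}(B')$ as follows. Take a best rank-$r$ approximation $B''$ by truncated SVD. Then, for each $i\in T$, project row $i$ of $I-B''$ onto the ball of radius $\eta$ around $a_i$, and update $B''$ accordingly. For $i\notin S$ this only rescales row $i$ of $B''$, so the result is admissible.

> **Algorithm 1: Refining a low-rank estimate.** Start from an admissible $B$ and repeat $t$ times, with new samples in every step.
>
> 1. Let $u_i=w_i/\|w_i\|$. From $N_0$ samples compute $\tau_i=K\hat\rho(u_i)$ for $i\in T$. Define $g(y)_i=0$ for $i\notin T$, and otherwise
> $$g(y)_i=\langle w_i-u_i,y\rangle+q^{-1}\langle u_i,y\rangle\,\mathbf 1\{|\langle u_i,y\rangle|\le\tau_i\}.$$
> 2. Take $N_1$ samples $y_j$. Let $P$ be the orthogonal projector onto the span of the $g(y_j)$, the $e_i$ with $i\in S$, and the rows and columns of $B$.
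> 3. From $N_2$ samples form $M=N_2^{-1}\sum_jg(y_j)y_j^T$.
> 4. Set $B\leftarrow\mathrm{Prune}(B+MP)$.

> **Algorithm 2: Learning the dictionary.**
>
> 1. From $N_0$ samples find $S=\{i:\hat\rho(e_i)>\eta\}$. If $\sigma>\eta_1$ or $|S|>m/\eta_1^2$, output $I$.
> 2. Run Algorithm 1 with $T=[n]\setminus S$, starting from $B=0$. Choose an $|S|$-dimensional subspace $\mathcal C$ orthogonal to the resulting $w_i$, $i\notin S$.
> 3. From $N_0$ new samples evaluate $\hat\rho$ on an $\eta_1$-net of the unit sphere of $\mathcal C$, of size $2^{O(|S|)}$. Among the points with $\hat\rho\le\eta$, choose a maximal family with pairwise $|\langle w,w'\rangle|\le1/2$. Delete those with $|\langle w,e_i\rangle|>1/2$ for some $i\notin S$.
> 4. Assign the remaining points as anchors to distinct indices of $S$, and add these indices to $T$. (Output $I$ if there are too many.) Run Algorithm 1 again, starting from $w_i=a_i$ for $i\in T$.
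> 5. Output the orthogonal polar factor of $(I-B)^T$.

### 2.4 Proof

The first lemma says that one quantile measures the distance to the nearest atom, at every scale.

**Lemma 1.** *There are constants $\beta,C_0,C_1$ such that, for each unit $w$, with probability at least $1-2e^{-cN_0}$,*
$$\rho(w)+\sigma\le\hat\rho(w)\le C_1(\rho(w)+\sigma).\tag{1}$$

*Proof.* Put $f=V^Tw$ and $\rho=\rho(w)$. We may assume $f_1=\max_l|f_l|$, so $\rho^2=2-2f_1$. Write $\langle f,x\rangle=f_1x_1+R$. The variance of $R$ is $1-f_1^2\in[\rho^2/2,\rho^2]$.

Let $\gamma=(q-q')/(20\kappa)$. We claim that for a small constant $c_0$,
$$\mathbb P(|\langle f,x\rangle|<c_0\rho)\le q-5\gamma,\qquad \mathbb P(|\langle f,x\rangle|\le\rho/c_0)\ge q-\gamma.\tag{2}$$
The second probability is at least $q(1-c_0^2)$, by independence and Chebyshev's inequality.

For the first, assume $\rho>0$. The Berry–Esseen theorem bounds the probability by $C(c_0+f_1)$. This is at most $q/2$ if $c_0$ is small and $f_1$ is below a small constant $c_1$.

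Suppose instead that $f_1\ge c_1$. Given $R$, the event confines $x_1$ to an interval of length at most $3c_0/c_1$. This interval misses $0$ when $|R|\ge c_0\rho$. For $c_0\le1/3$, that happens with probability at least $1/(2\kappa)$, by Paley–Zygmund. As the length tends to zero, the supremum of the masses of intervals tends to $q$, and the supremum over intervals missing $0$ tends to $q'$. So the probability is at most $q-(q-q')/(2\kappa)+o(1)$ as $c_0\to0$, uniformly in $f$. This proves (2).

Now require $c_0^4\le\gamma$, so that $\mathbb P(|\langle w,z\rangle|>\sigma/c_0)\le\gamma$. Take $\beta=q-3\gamma$. By Hoeffding's inequality, with probability at least $1-2e^{-2\gamma^2N_0}$,
$$c_0\rho-\sigma/c_0\le\lambda(w)\le(\rho+\sigma)/c_0 .$$
This gives (1) with $C_0=2/c_0^2$. ∎

Let $D=A_T-B$ be the current error. Its rows are $w_i-v_i$ for $i\in T$. The next lemma estimates $D$ on any fixed subspace, at a cost proportional to the dimension of that subspace.

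**Lemma 2.** *There are constants $K$, $\eta\le1/10$ and $C_2$ with the following property. Suppose that $\sigma\le\eta$, and that for every $i\in T$ we have $\|w_i-v_i\|\le2\eta$ and (1) holds for $u_i$. Let $Q$ be a fixed orthogonal projector. Let $M$ be the average of $g(y)y^T$ over $N\ge C_2\operatorname{rank}Q$ new samples. Then*
$$\mathbb E\|(M-D)Q\|_F^2\le\|D\|_F^2/100+Cn\sigma^2 .$$

*Proof.* We first bound the bias of row $i\in T$. Put $d_i=\|w_i-v_i\|$, so that $\|w_i-u_i\|\le d_i$. Write $u_i=\alpha v_i+h$ with $h\perp v_i$, and let $s=\|h\|$. Then $s\le d_i$, $1-\alpha\le s^2$ and $s\le\rho(u_i)\le2s$. Hence
$$K(s+\sigma)\le\tau_i\le2KC_1(s+\sigma).$$
We have $\langle u_i,y\rangle=\alpha x_i+R+\zeta$, where $\zeta=\langle u_i,z\rangle$ and $R=\langle h,Vx\rangle$ is independent of $x_i$. Put
$$\psi=\langle u_i,y\rangle\mathbf 1\{|\langle u_i,y\rangle|\le\tau_i\},\qquad\psi_0=R\,\mathbf 1\{x_i=0\}.$$
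Independence gives $\mathbb E[\psi_0Vx]=qh$. We compare $\psi$ with $\psi_0$. Both vanish if $s+\sigma=0$, so assume $s+\sigma>0$.

*Case 1: $x_i=0$.* Here $\psi-\psi_0=\zeta-(R+\zeta)\mathbf 1\{|R+\zeta|>\tau_i\}$. The $L^2$ norm of this is at most
$$\sigma+\|R+\zeta\|_{L^4}^2/\tau_i\le\sigma+\sqrt\kappa\,(s+\sigma)/K.$$

*Case 2: $x_i\ne0$.* Here $\psi_0=0$ and $|\psi|\le\tau_i$. If $\eta$ is small in terms of $K$, then $\tau_i\le\sqrt\eta$. So $\psi\ne0$ forces $|x_i|\le4\sqrt\eta$ or $|R+\zeta|>\sqrt\eta$. The event $\{x_i\neq0,\ \psi\neq0\}$ therefore has probability at most
$$\omega(\eta)=\mathbb P(0<|x_1|\le4\sqrt\eta)+9\eta,$$
which tends to zero with $\eta$.

Together the two cases give
$$\|\psi-\psi_0\|_{L^2}\le\sigma+(s+\sigma)\big(\sqrt\kappa/K+2KC_1\sqrt{\omega(\eta)}\big).\tag{3}$$
The bias $\mathbb E[g(y)_i\,y]-(w_i-v_i)$ equals
$$(\mathbb Eyy^T-I)(w_i-u_i)+q^{-1}\mathbb E[(\psi-\psi_0)Vx]+q^{-1}\mathbb E[\psi z]+(1-\alpha)v_i .$$
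These terms have norms at most $3\sigma d_i$, $\|\psi-\psi_0\|_{L^2}/q$, $\tau_i\sigma/q$ and $2\eta d_i$. Choose $K$ large and then $\eta$ small. By (3), the bias has norm at most $d_i/20+C\sigma$. Summing over rows,
$$\|\mathbb EM-D\|_F^2\le\|D\|_F^2/200+Cn\sigma^2 .$$

For the variance, note that $\|g(y)_i\|_{L^4}\le C(d_i+\sigma)$. Minkowski's inequality gives $(\mathbb E\|g(y)\|^4)^{1/2}\le C(\|D\|_F^2+n\sigma^2)$, and likewise $(\mathbb E\|Qy\|^4)^{1/2}\le C\operatorname{rank}Q$. Thus
$$\mathbb E\|(M-\mathbb EM)Q\|_F^2\le\frac{\mathbb E\big[\|g(y)\|^2\|Qy\|^2\big]}N\le\frac{C\operatorname{rank}Q}N\big(\|D\|_F^2+n\sigma^2\big).$$
A large $C_2$ finishes the proof. ∎

We would like to apply Lemma 2 on the row space of $D$, which is unknown. The samples reveal the *column* space, and normality converts one into the other.

**Lemma 3.** *Suppose that $\sigma\le\eta$, that $\|a_i-v_i\|\le\eta$ for $i\in T$, and that $\|A-A'\|_F\le\nu$ for some $A'$ of rank at most $r$. Let $B_t$ be the output of Algorithm 1 from a fixed admissible $B_0$. There is an event $\mathcal G$ of probability at least $1-2nte^{-cN_0}$ such that*
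$$\mathbb E\big[\|A_T-B_t\|_F^2\,\mathbf 1_{\mathcal G}\big]\le4^{-t}\|A_T-B_0\|_F^2+C(\nu^2+n\sigma^2).$$

*Proof.* Let $\mathcal G$ be the event that (1) holds at every use. Consider one round, and condition on a past in which (1) has held so far, including in step 1 of this round. Admissibility gives $\|w_i-v_i\|\le2\eta$, so Lemma 2 applies.

Let $Q$ project onto the sum of the row spaces of $A'$ and $B$. Then $\operatorname{rank}Q\le3r$ and $\|D(I-Q)\|_F\le\nu$. Let $M_1$ be the average of $g(y)y^T$ over the samples of step 2, and put $\delta_1=\|(M_1-D)Q\|_F$. Since $(I-P)M_1=0$,
$$\|(I-P)D\|_F\le\delta_1+\nu .$$
The columns of $A-D=(A-A_T)+B$ lie in the range of $P$, so $(I-P)A=(I-P)D$. Also $B(I-P)=0$, so $D(I-P)=A_T(I-P)$. Finally, $A^TA=AA^T$ because $V$ is orthogonal. Therefore
$$\|D(I-P)\|_F\le\|A(I-P)\|_F=\|(I-P)A\|_F\le\delta_1+\nu.\tag{4}$$
Put $\delta_2=\|(M-D)P\|_F$. As $B+MP-A_T=(M-D)P-D(I-P)$, we get
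$$\|B+MP-A_T\|_F\le\delta_1+\delta_2+\nu .$$

Next, a best rank-$r$ approximation of $B'$ is within $\|B'-A_T\|_F+\nu$ of $B'$, by comparison with $A'_T$. The row projections cannot increase the error, because $v_i$ lies in the ball around $a_i$. Hence
$$\|\mathrm{Prune}(B')-A_T\|_F\le2\|B'-A_T\|_F+\nu.\tag{5}$$
The new squared error is thus at most $12\delta_1^2+12\delta_2^2+27\nu^2$.

Lemma 2 bounds $\mathbb E\delta_1^2$. It also bounds $\mathbb E\delta_2^2$, after conditioning on $P$, whose rank is at most $N_1+5r$. So the expected new squared error is at most $\|D\|_F^2/4+C(\nu^2+n\sigma^2)$. Iterating proves the lemma. ∎

#### 2.4.1 Proof of Theorem 1

Let $E$ be the span of the rows and columns of the final $B$, so $\dim E\le4r$. The matrix $I-B$ preserves $E$ and is the identity on $E^\perp$. Its polar factor has the same form, so $\hat V\in\mathcal H_{4r}$. Householder QR on $E$ gives the factors.

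If $\sigma>\eta_1$, the error bound follows from $d\le2\sqrt n$. Put $\nu=\mathrm{opt}_m(V)$, so that $\|V-I\|_F\le2\sqrt m+\nu$. If $\nu>\sqrt m$, the bound follows from $\|\hat V-I\|_F\le4\sqrt r$. We may therefore assume $\sigma\le\eta_1$ and $\|V-I\|_F^2\le9m$.

Take $t=\lceil\log_2(1/\varepsilon)\rceil+C$. The algorithm makes $O(nt)+2^{O(m)}$ evaluations of $\hat\rho$, each at a vector independent of the samples used to evaluate it. So (1) holds for all of them on an event $\mathcal G$ of probability at least $0.99$.

*Step 1.* Each $i\in S$ has $\|e_i-v_i\|\ge\rho(e_i)>3\eta_1$. Hence $|S|\le m/\eta_1^2$. Since $\|e_i-v_i\|^2=2-2V_{ii}$, the set $S$ is empty if $\min_iV_{ii}\ge1-\eta_1^2$.

Each $e_i$ with $i\notin S$ is within $\eta$ of a signed atom, and different $i$ give different atoms. If this signed atom is not $+v_i$, then $\|e_i-v_i\|\ge1$. That happens for at most $9m$ indices. After relabeling at most $|S|+9m$ atoms, we thus have $\|e_i-v_i\|=\rho(e_i)\le\eta$ for all $i\notin S$.

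The relabeled $A$ is within $\nu$ of a matrix of rank at most $m+|S|+9m\le r$. This remains true after any further relabeling within $S$.

*Step 2.* Let $\Phi_1=\sum_{i\notin S}\|w_i-v_i\|^2$ be the squared error after the first run. Its initial value is at most $9m$. Since $\sum_{i=1}^n\|P_{\mathcal C}v_i\|^2=|S|$, and $P_{\mathcal C}w_i=0$ for $i\notin S$,
$$\sum_{i\in S}\operatorname{dist}(v_i,\mathcal C)^2=\sum_{i\notin S}\|P_{\mathcal C}v_i\|^2\le\Phi_1.\tag{6}$$

*Step 3.* An atom within $\eta_1$ of $\mathcal C$ is within $3\eta_1$ of a net point. That point has $\hat\rho\le C_1(3\eta_1+\sigma)\le\eta$. Conversely, each point with $\hat\rho\le\eta$ is within $\eta$ of a signed atom.

Two unit vectors within $\eta$ of signed atoms have $|\langle w,w'\rangle|>1/2$ exactly when the atoms agree up to sign. The surviving points therefore approximate distinct atoms indexed by $S$. By (6), at most $\Phi_1/\eta_1^2$ of those atoms are missed. Relabel within $S$ so that $\|a_i-v_i\|\le\eta$ on the enlarged set $T$.

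*Steps 4 and 5.* Let $\Phi_2=\|A_T-B\|_F^2$ after the second run. Its initial value is at most $9m+\eta^2|S|\le Cm$. Each missed atom contributes at most $4$ to the total squared error, so
$$\|I-B-V^T\|_F^2\le\Phi_2+4\Phi_1/\eta_1^2 .$$
The polar factor is a nearest orthogonal matrix, so passing to it at most doubles the error. Applying Lemma 3 to each run, conditionally on the earlier samples, gives
$$\mathbb E\big[d(\hat V,V)^2\mathbf 1_{\mathcal G}\big]\le C(4^{-t}m+\nu^2+n\sigma^2).$$
Markov's inequality gives the stated bound.

For the running time, store $B$, $P$ and $MP$ in factored form. Each round then costs $O(nmN_0)$. The subspace $\mathcal C$ lies in the span of the $e_i$, $i\in S$, and the columns of $B$, so it is found in $O(nm^2)$ operations. The search runs in coordinates of $\mathcal C$ and costs $2^{O(m)}N_0$. Only the maximal family is mapped back to $\mathbb R^n$. It has at most $2|S|$ members, since they lie near distinct atoms with $\|P_{\mathcal C}v_i\|^2\ge1/2$. (Off $\mathcal G$, we stop and output $I$ if it has more.) ∎

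#### 2.4.2 Proof of Theorem 2

Now $\nu=\sigma=0$. Take $t=C_b\log n$ and $N_0=C_b(m+\log n)$, and run steps 1–3 of Algorithm 2. With probability at least $0.98$, all uses of (1) succeed and $\Phi_1\le\eta_1^2/n^2$. Then no atom is missed, and we have valid anchors on $T=[n]$. Condition on these anchors.

*Reusing the samples.* Draw one data set $\mathcal D$, large enough for $t$ rounds of Algorithm 1. Draw $U$ uniformly from $[0,1]$. Put $\varepsilon_\ell=2^{-\ell}\sqrt n$ and $h_\ell=\varepsilon_\ell/(4n)$. Let $\mathrm{Round}_\ell$ round each entry of a matrix down to the grid $h_\ell(\mathbb Z+U)$.

Let $B_0$ correspond to $w_i=a_i$. With ties broken deterministically, and with the same $\mathcal D$ each time, compute
$$B_{\ell+1}=\mathrm{Prune}\big(\mathrm{Round}_\ell(\mathrm{Alg}_1(B_\ell;\mathcal D))\big),\qquad0\le\ell<L=3n^b .$$
We compare this with the sequence
$$B_0^*=B_0,\qquad B^*_{\ell+1}=\mathrm{Prune}(\mathrm{Round}_\ell(A)).$$
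Each $B_\ell^*$ is admissible and *independent of $\mathcal D$*. By (5), $\|B^*_\ell-A\|_F\le\varepsilon_\ell$.

Let $\gamma=1/(1000n^{b+2})$. For large $C_b$, Lemma 3 and Markov's inequality give
$$\mathbb P\big(\|\mathrm{Alg}_1(B_\ell^*;\mathcal D)-A\|_F>\gamma h_\ell\big)\le2nte^{-cN_0}+16n^24^{-t}\gamma^{-2}\le\gamma .$$
The probability that some entry of $A$ is within $\gamma h_\ell$ of the grid is at most $2n^2\gamma$. Outside these two events, $\mathrm{Alg}_1(B^*_\ell;\mathcal D)$ and $A$ round to the same matrix.

The union of these events over all $\ell$ has probability at most $3n^2\gamma L<0.01$. Outside it, $B_\ell=B^*_\ell$ for all $\ell$, by induction. The polar factor of $(I-B_L)^T$ then has error at most $2\varepsilon_L\le2^{-n^b}$.

*Removing the search.* It remains to find the anchors in polynomial time under the additional hypothesis on $\mu$. Put $s=|S|=O(m)$. If $s\le s_0+\log n$, for a large constant $s_0$, the search is already polynomial. Otherwise we use two published results.

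- (Schramm and Steurer [16, Theorem 1.1].) Let $o_1,\dots,o_s\in\mathbb R^s$ be orthonormal. Suppose a tensor differs from $\sum_lo_l^{\otimes4}$ by at most $\delta\le c/\log^3s$ in the spectral norm of its $s^2\times s^2$ unfoldings. Then a polynomial-time algorithm finds every $o_l$, up to sign and error $O(\delta)$, with high probability.
- (Rudelson's inequality [19], in its usual form after symmetrization.) For i.i.d. vectors $\Gamma_j\in\mathbb R^k$ with second moment matrix $\Sigma$,
$$\mathbb E\Big\|\frac1N\sum_{j\le N}\Gamma_j\Gamma_j^T-\Sigma\Big\|\le C\big(\sqrt{\|\Sigma\|\chi}+\chi\big),\qquad\chi=\frac{\log(2k)}N\,\mathbb E\max_j\|\Gamma_j\|^2 .$$

Let the columns of $Z$ be an orthonormal basis of $\mathcal C$. Put $f_l=Z^Tv_l$ and $\xi=Z^Ty=\sum_lx_lf_l$. We have $\sum_lf_lf_l^T=I$, and $\sum_{l\notin S}\|f_l\|^2\le n^{-2}$ by (6). So the square matrix $(f_l)_{l\in S}$ is within $n^{-2}$ of an orthogonal matrix $(o_l)_{l\in S}$ in Frobenius norm. It follows that
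$$\|Zo_l-v_l\|\le2/n\quad(l\in S),\qquad\Big\|\sum_{l=1}^nf_l^{\otimes4}-\sum_{l\in S}o_l^{\otimes4}\Big\|_F\le5/n.\tag{7}$$

Let $\Gamma=\xi\xi^T-I$. The fourth Hermite tensor of $\xi$ is
$$\mathcal T_{ijkl}=\Gamma_{ij}\Gamma_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}-\big(\Gamma_{ik}\delta_{jl}+\Gamma_{jl}\delta_{ik}+\Gamma_{il}\delta_{jk}+\Gamma_{jk}\delta_{il}\big).$$
Expanding shows that $\mathcal T$ is fully symmetric and that $\mathbb E\mathcal T=\kappa_4\sum_lf_l^{\otimes4}$. Here $\kappa_4=\mathbb Ex_1^4-3$, which is nonzero because cumulants add under symmetrization. Since $\mathbb E\Gamma=0$, this identity and (7) show that $\Gamma$, viewed as a vector, has a second moment matrix of norm $O(1)$.

Average $\mathcal T$ over $N=C's^2\log^7n$ new samples. Subgaussianity and $s\ge\log n$ give $\mathbb E\max_j\|\Gamma_j\|_F^2\le Cs^2$. Rudelson's inequality then controls the average of the first term. The four bracketed terms contribute at most $4\|N^{-1}\sum_j\Gamma_j\|_F$ in spectral norm, and this has expectation $O(s/\sqrt N)$.

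For large $C'$, with probability at least $0.99$, the average divided by $\kappa_4$ is therefore within $c/\log^3n$ of $\sum_{l\in S}o_l^{\otimes4}$ in every square unfolding. The algorithm of [16] returns estimates $\hat o_l$. By (7), the normalized vectors $Z\hat o_l$ are valid anchors for all of $S$, and the first part of the proof applies. ∎

### 2.5 Illustration of Householder Recovery

Let $n$ be large and $w=(0,1,\dots,1)^T/\sqrt{n-1}$. Let $V$ be the reflection that exchanges $e_1$ and $w$. Without noise,
$$y_1=\langle w,x\rangle,\qquad y_i=x_i+w_i(x_1-\langle w,x\rangle)\quad(i\ge2).$$
Half the energy of $Y-X$ lies in its first row, and the first row of $Y$ is independent of the first row of $X$. Algorithm 2 finds $S=\{1\}$ and learns $v_2,\dots,v_n$. It then obtains $v_1=w$ from their orthogonal complement.

Orthogonality cannot be dropped. The matrix $I+e_1w^T$, with $w\perp e_1$ unknown, is also a rank-one perturbation of $I$. Even if $X$ is known, each sample gives only one equation for $w$, so $\Omega(n)$ samples are needed.

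## 3 Exact recovery with $\Theta(m+\log n)$ samples

We now drop the restriction on running time and work with the original, unsymmetrized samples. Let $\sigma=0$. Let each entry of $X$ be standard normal with probability $\theta$, and zero with probability $q=1-\theta$. Let $p^*(n,m)$ be the least $p$ for which some estimator achieves $d(\hat V,V)=0$ with probability at least $0.9$, for every $V\in\mathcal H_m$.

**Theorem 3** (Exact recovery threshold). *As $n\to\infty$, uniformly in $1\le m\le n$,*
$$(1-o(1))\max\Big\{\frac m{q}\Big(1-\frac{m+1}{2n}\Big),\ \frac{\log n}{\log(1/\theta)}\Big\}\le p^*(n,m)\le\frac mq+C\big(\sqrt{m\log n}+\log n\big).$$
*Hence $p^*=\Theta(m+\log n)$, and $p^*\sim m/(1-\theta)$ when $\log n\ll m\ll n$.*

The next theorem shows that Theorem 1 needs both its linear dependence on $m$ and some hypothesis that excludes smooth laws.

**Theorem 4** (Limits of approximate recovery). *Consider estimators with orthogonal output.*

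1. *Let $\mu$ be any law, let $m$ be large, and let $p\le m/2$. For every estimator there is $V\in\mathcal H_m$ such that $d(\hat V,V)\ge\sqrt m/20$ with probability at least $1/2$.*
2. *Let $\mu$ have mean zero, variance one and density $e^{-\phi}$ with $|\phi''|\le\Lambda$. For large $n$, achieving $d(\hat V,V)<1/2$ with probability $0.9$ on all of $\mathcal H_1$ requires $p\ge cn/\Lambda$.*

### 3.1 Proof of Theorem 3

**Upper bound.** Use $p_1=m/q+C(\sqrt{m\log n}+\log n)$ columns $Y=VX$ to build a list of candidates for $V^T$. For $k\le m$ and $\Omega\subseteq[n]\times[p_1]$, let
$$\mathcal Z(k,\Omega)=\{W\text{ orthogonal}:\ \operatorname{rank}(W-I)=k,\ (WY)_{ij}=0\text{ for }(i,j)\in\Omega\}.$$
Each such set is semialgebraic, so it has finitely many isolated points. The list consists of all these points.

**Lemma 4.** *With probability $1-O(1/n)$, the list contains $V^T$.*

*Proof.* Let $k=\operatorname{rank}(V-I)$ and $F=\ker(V-I)$, and let $\Omega$ be the zero set of $X$. Then $V^T\in\mathcal Z(k,\Omega)$. Let $\mathcal L$ be the linear space of skew-symmetric $G$ with $f^TGf'=0$ for all $f,f'\in F$.

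Suppose $W_\ell\to V^T$ in $\mathcal Z(k,\Omega)$ with $W_\ell\ne V^T$. Along a subsequence, $(W_\ell V-I)/\|W_\ell V-I\|_F$ converges to a nonzero skew-symmetric $G$. The product $GX$ vanishes on $\Omega$.

Since the rank is constant, every $f'\in F$ is a limit of vectors $f'_\ell\in\ker(W_\ell-I)$. For $f\in F$ we have $f^T(W_\ell-V^T)f'_\ell=0$. Normalizing and passing to the limit gives $G\in\mathcal L$. It therefore suffices to show that the map $G\mapsto(GX)_\Omega$ is injective on $\mathcal L$.

Given $\Omega$, the minors of this map are polynomials in the nonzero entries of $X$. So the map is almost surely injective if it is injective for *one* matrix $X^\circ$ that vanishes on $\Omega$. Choose a set $J$ of $k$ coordinates with $\mathbb R^n=F\oplus\operatorname{span}\{e_a:a\in J\}$. Let $X^\circ$ be $X$ with the rows outside $J$ set to zero.

Let $\Omega_i$ be the zero set of row $i$ of $X$. Since $G_{ii}=0$, the equations for $X^\circ$ separate by rows:
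$$\sum_{a\in J\setminus\{i\}}G_{ia}X_{aj}=0\qquad(j\in\Omega_i).\tag{8}$$
By the Chernoff bound, with probability $1-O(1/n)$ every $|\Omega_i|$ is at least $m+C'\log n$. Here $C'$ can be made as large as we wish.

Given $\Omega_i$, the coefficient matrix in (8) has i.i.d. entries whose largest point mass is $q$. One of its rows lies in a given $d$-dimensional subspace with probability at most $q^{|\Omega_i|-d}$, because some $d$ coordinates determine the others on that subspace (Odlyzko's argument [20]). Exposing the rows in turn, we see that they are independent except with probability $q^{|\Omega_i|-m}/\theta\le n^{-2}$.

So, with probability $1-O(1/n)$, the equations (8) force $Ge_a=0$ for all $a\in J$. A matrix in $\mathcal L$ with this property is zero, by skew-symmetry and the choice of $J$. ∎

Now take $N=C\log n$ further columns $Y'=VX'$. Accept a candidate $W$ if every row of $WY'$ has more than $N(q+q^2)/2$ zeros. With probability $1-O(1/n)$, every row of $X'$ has more zeros than this, and every pair of rows has fewer common zeros than this.

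The list is finite and independent of $X'$. So almost surely a row of $WV$ annihilates a column of $X'$ only when their supports are disjoint. Hence $W$ is accepted exactly when $WV$ is a signed permutation. Output the transpose of any accepted candidate.

**First lower bound.** An orthogonal $V$ with $\operatorname{rank}(V-I)=m$ is specified by an $m$-dimensional subspace and an orthogonal map of that subspace without eigenvalue $1$. These matrices form an analytic manifold of dimension
$$\Delta=m(n-m)+\binom m2=mn-\frac{m(m+1)}2.$$
Draw $V$ uniformly from a ball in one chart. If $npq\le(1-\delta)\Delta$ for a fixed $\delta>0$, then $X$ has fewer than $\Delta$ zeros with probability $1-o(1)$.

Fix such a zero pattern. The analytic map from $V$ and the nonzero entries of $X$ to $VX$ has a domain of dimension greater than $np$. By the constant rank theorem, outside a null set it is locally a projection with fibers of positive dimension. An estimator succeeds at only finitely many points of each fiber, since success determines $V$ up to a signed permutation and $X=V^TY$. By Fubini's theorem, its success probability is zero.

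**Second lower bound.** Take $V=I-2uu^T$ with $u$ uniform on the sphere. Suppose $p\le(1-\delta)\log n/\log(1/\theta)$. With probability $1-o(1)$, the set $J$ of rows of $X$ with no zero has $|J|\ge p+2$. Condition on such a zero pattern.

For an orthogonal map $R$ of the coordinates in $J$, the substitution $(u,X)\mapsto(Ru,RX)$ preserves the joint law and sends $Y$ to $RY$. So the conditional law of $u$ given $Y$ is invariant under the orthogonal group of $\{f\in\mathbb R^J:Y_J^Tf=0\}$. This space has dimension at least two.

Almost surely $u$ has a nonzero component in this space. Otherwise $u_J=Y_Ja$ for some $a$, that is, $X_Ja=(1+2u^TXa)u_J$. That is impossible when $[X_J\ \ u_J]$ has full column rank, which holds almost surely. The conditional law of $u$ thus has no point masses, and every estimator succeeds with probability zero. ∎

### 3.2 Proof of Theorem 4

1. Let $V=O\oplus I$, with $O$ Haar distributed on the orthogonal group of $\mathbb R^m$. Reveal $X$ to the estimator. Then $O$ remains a uniformly random isometry on a subspace $F\subseteq\mathbb R^m$ of dimension at least $m/2$.

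   Since $\sum_{i\le m}\|P_Fe_i\|^2\ge m/2$, at least $m/3$ indices have $\|P_Fe_i\|\ge1/2$. For each of them, $v_i$ is conditionally uniform on a sphere of radius at least $1/2$ in a space of dimension at least $m/2$. A ball of radius $1/10$ has mass at most $e^{-cm}$ on such a sphere.

   At most $2m$ columns of $\hat V$ lie within $1/10$ of $\mathbb R^m$. So with probability at least $1-4m^2e^{-cm}$, each of these atoms is farther than $1/10$ from every signed column of $\hat V$. Then $d(\hat V,V)^2\ge m/300$.

2. Let $y=x-2u\langle u,x\rangle$. Reflections preserve volume, so the Kullback–Leibler divergence of the law of $y$ from that of $x$ is
$$\mathbb E\sum_i\big(\phi(y_i)-\phi(x_i)\big)\le-2\,\mathbb E[\phi'(x_1)x_1]+\frac\Lambda2\,\mathbb E\|y-x\|^2\le4\Lambda .$$
Choose $e^{cn}$ vectors $u\in\{\pm n^{-1/2}\}^n$ with pairwise $|\langle u,u'\rangle|\le1/2$. The corresponding reflections satisfy $\|H-H'\|_F^2\ge6$. For a signed permutation $\Pi\ne I$, a single column already gives $\|H-H'\Pi\|_F\ge\sqrt2-4/\sqrt n\ge1$. An estimate with error below $1/2$ therefore identifies $u$, and Fano's inequality gives $p\ge cn/\Lambda$. ∎

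## 4 Discussion and Future Work

For exactly sparse coefficients, the cost of learning a Householder dictionary is set by the number of reflections, and the dimension enters only through logarithms. Dash and Siripuram [1] inferred from the binary case that meaningful lower bounds would require a restriction to polynomial time. With continuous nonzero coefficients, Theorem 3 gives a tight lower bound without that restriction. Theorem 2 comes within a factor $\log n$ of it in polynomial time when $m=O(\log n)$, and also for random reflections with $m\le cn$.

Three limitations remain. Our constants depend on $\mu$, so the regime $\theta\to0$ is not covered. The efficient algorithms return $O(m)$ factors, which may be more than $m$. Finally, worst-case dictionaries with large $m$ cost $\tilde O(m^2)$ samples in polynomial time. Since $\mathcal H_m$ contains every $m\times m$ orthogonal dictionary as a block, lowering this exponent would also solve the unstructured problem with nearly as few samples. The low-degree lower bound of Auddy and Yuan [8] for independent component analysis suggests a barrier, although it does not establish one for our coefficient laws.
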